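# Limit laws for the global error of the bootstrapped MLE in the current status model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom and Hendrickx showed that the $L_p$-distance between the bootstrapped maximum likelihood estimator (MLE) and the true distribution function in the current status model is of order $n^{-1/3}$ for finite $p$. Under their conditions we find the exact asymptotic constant for every $1\le p\le\infty$. Under Hölder conditions we find the conditional limit law. It is normal with a nondegenerate random shift for $p<\infty$, and Gumbel without a shift for $p=\infty$. We also show that one universal factor, tending to $(1+\sqrt2)^{-2/3}$, makes Efron's bootstrap consistent for the maximal error of the MLE. This gives asymptotically exact confidence bands without tuning parameters.

## 1. Introduction

Current status data consist of inspection times $T$ with density $g$ and indicators $\Delta=1_{\{X\le T\}}$. The event time $X$, with distribution function $F_0$ and density $f_0$, is never seen. If $F_n$ is the MLE of $F_0$, then $n^{1/3}\{F_n(t)-F_0(t)\}$ converges in law to $\kappa(t)\mathbb C$ (see [14]), where

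$$\kappa=\{4F_0(1-F_0)f_0/g\}^{1/3},\qquad \mathbb C=\arg\min_v\{W(v)+v^2\},$$

and $W$ is two-sided Brownian motion.

Let $\hat F_n$ be the MLE in a sample drawn with replacement from the data. This bootstrap does not reproduce the pointwise limit of cube-root estimators [1, 17, 18]. Known remedies change the resampling distribution or the estimator [3, 17, 19]. Groeneboom and Hendrickx [11] kept Efron's scheme. Their main result, with $E_{M|Z}$ denoting expectation given the data, consists of the bounds

$$E_{M|Z}\,n^{1/3}\|\hat F_n-F_0\|_p=O_p(1),\qquad p<\infty, \tag{1.1}$$

$$\sup_t E_{M|Z}\,n^{1/3}|\hat F_n(t)-F_0(t)|=O_p(1). \tag{1.2}$$

They left open the case $p=\infty$, where they expected logarithmic factors and a Gumbel law, and the construction of confidence bands.

More is known without resampling. For Grenander-type estimators, the $L_p$-error is asymptotically normal [6, 12]. Durot, Kulikov and Lopuhaä [7], building on [15], proved a Gumbel limit for the standardized maximal error. A band based on their theorem needs an estimate of a derivative or a smoothed bootstrap. Bands for binary isotonic regression that need neither are conservative [5]. We know of no limit law for a global distance under Efron's bootstrap.

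In this paper we obtain the following results.

1. Under the conditions of [11], we replace (1.1) by an exact limit and extend it to $p=\infty$. We also correct (1.2): its left side grows like $(\log n)^{1/3}$, with an explicit constant.
2. We find the conditional limit law of $\|\hat F_n-F_0\|_p$ for every $1\le p\le\infty$.
3. We find the conditional limit law of the observable distance $\|\hat F_n-F_n\|_\infty$ and derive asymptotically exact bands from it.

Strong approximation followed by blocking is the method of [6, 7, 12]. We pass from joint laws of bootstrap replicates to conditional laws as in [2]. Recalibration through a universal limit was used for pointwise credible intervals in [4]; see [13] for the connection with the bootstrap. The main new work concerns the extremes of the difference of two dependent slope processes, and a comparison of $L_p$-errors that is almost linear in the coupling error.

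Section 2 describes the model and the limit processes. Section 3 states the main results and Section 4 applies them to confidence sets. Section 5 discusses limitations, and the proofs are in Section 6.

## 2. The current status model and the MLE

We observe i.i.d. pairs $Z_i=(T_i,\Delta_i)$, $1\le i\le n$, where $T_i\sim G$ is independent of $X_i$. The conditions of [11] are assumed throughout:

**(A)** $F_0$ and $G$ are concentrated on $[0,R]$, and their densities $f_0$ and $g$ are continuous and strictly positive on $[0,R]$.

For the limit laws we add:

**(H$_\nu$)** $f_0$ and $g$ are Hölder continuous on $[0,R]$ with exponent $\nu\in(0,1]$.

Let $\mathbb P_n$ be the empirical measure. The bootstrap measure $\hat{\mathbb P}_n$ gives mass $M_{ni}/n$ to $Z_i$, where $(M_{ni})$ is multinomial$(n;1/n,\dots,1/n)$ and independent of the data. The MLE is the isotonic regression of the $\Delta_i$ on the $T_i$. We take it right-continuous, zero before the first observation time and constant between observation times. Its convex minorant characterization [14] gives

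$$\Gamma_n(t):=\int_{u<t}\{\delta-F_n(u)\}\,d\mathbb P_n(u,\delta)\ge0,\quad\text{with equality at }t=R\text{ and at the jumps of }F_n. \tag{2.1}$$

The same conventions and relations apply to $\hat F_n$ and $\hat{\mathbb P}_n$. Norms are taken on $[0,R]$ with Lebesgue measure.

Let $W_0,W_1,\dots$ be independent two-sided Brownian motions. Put $W^0=W_0$ and $W^j=W_0+W_j$ for $j\ge1$. Let $S^j$ be half the right derivative of the greatest convex minorant of $W^j(v)+v^2$, and let $\xi^j(v)=S^j(v)-v$. Index $0$ represents the original sample, and the other indices represent bootstrap replicates.

The processes $\xi^j$ are jointly stationary. Their joint law is invariant under simultaneous reversal of time and sign, up to right-continuity. We have $\xi^0(0)\overset d=\mathbb C$, and Brownian scaling gives $\xi^1\overset d=2^{1/3}\xi^0(2^{-1/3}\,\cdot)$. By [10, Corollaries 3.3 and 3.4], $\mathbb C$ has a bounded symmetric density satisfying

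$$f_{\mathbb C}(z)\sim\frac{2^{5/3}z}{\mathrm{Ai}'(a_1)}\exp\{-\tfrac23z^3+2^{1/3}a_1z\},\qquad z\to\infty, \tag{2.2}$$

where $a_1\approx-2.338$ is the largest zero of the Airy function.

## 3. Bootstrapping the MLE

We treat three errors $e_{rn}$ together. Each has a limit process $\zeta_r$ and a constant $\beta_r$.

| $r$ | $e_{rn}$ | $\zeta_r$ | $\beta_r$ |
|---|---|---|---|
| 1 | $F_n-F_0$ | $\xi^0$ | $2^{-1/3}$ |
| 2 | $\hat F_n-F_0$ | $\xi^1$ | $1$ |
| 3 | $\hat F_n-F_n$ | $\xi^1-\xi^0$ | $2^{-1/3}(1+\sqrt2)^{2/3}$ |

The case $r=1$ is the current status counterpart of [6, 7] and is needed for comparison. Write $\ell=(\log n)^{1/3}$ and $\mu_{r,p}=\{E|\zeta_r(0)|^p\}^{1/p}$. In particular, $\mu_{2,p}=2^{1/3}\{E|\mathbb C|^p\}^{1/p}$.

**Theorem 3.1.** *Under (A), the following hold in probability, for $r=1,2,3$ and $1\le p<\infty$:*

$$E_{M|Z}\bigl|\,n^{1/3}\|e_{rn}\|_p-\mu_{r,p}\|\kappa\|_p\bigr|\to0, \tag{3.1}$$

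$$E_{M|Z}\bigl|\,(n/\log n)^{1/3}\|e_{rn}\|_\infty-\beta_r\|\kappa\|_\infty\bigr|\to0, \tag{3.2}$$

$$(n/\log n)^{1/3}\sup_{t\in[0,R]}E_{M|Z}|\hat F_n(t)-F_0(t)|\to2^{-1/3}\|\kappa\|_\infty. \tag{3.3}$$

By (3.3), the bound (1.2), which is display (3.2) of [11], is false. It does hold for each fixed $t$, and it holds with the unconditional expectation in place of $E_{M|Z}$; see Lemma 6.2.

We turn to the fluctuations. For finite $p$, define

$$\gamma_0=\int_{\mathbb R}\operatorname{Cov}(|\xi^1(0)|^p,|\xi^2(v)|^p)\,dv,\qquad \gamma_1=\int_{\mathbb R}\operatorname{Cov}(|\xi^1(0)|^p,|\xi^1(v)|^p)\,dv-\gamma_0,$$

and let $\tau_i^2=\gamma_i\int_0^R\kappa(t)^{2p+1}f_0(t)^{-1}\,dt$ for $i=0,1$.

**Theorem 3.2.** *Assume (A) and (H$_\nu$) with $\nu>1/2$, and let $1\le p<\infty$. Then $0<\tau_0\le\tau_1<\infty$. Put*

$$Q_n=n^{1/6}\bigl\{n^{p/3}\|\hat F_n-F_0\|_p^p-\mu_{2,p}^p\|\kappa\|_p^p\bigr\},$$

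*and let $H_n$ be a conditional median of $Q_n$ given the data. Then $H_n\to N(0,\tau_0^2)$ in law, and*

$$\sup_x\bigl|P_{M|Z}(Q_n-H_n\le x)-\Phi(x/\tau_1)\bigr|\to0\quad\text{in probability},$$

*where $\Phi$ is the standard normal distribution function.*

For $p=\infty$ the random shift disappears. Put $\lambda=\ell^{3/2}$ and define

$$\pi_r(u)=P\Bigl(\sup_{[0,\lambda]}\zeta_r>u\Bigr),\qquad b_{rn}=\inf\{u:2\pi_r(u)\le\lambda n^{-1/3}\}.$$

The numbers $b_{rn}$ depend only on $r$ and $n$. The model enters through the single quantity

$$\kappa_n=\Bigl\{\int_0^R\kappa(t)^{\log n-1}\,dF_0(t)\Bigr\}^{1/\log n}.$$

**Theorem 3.3.** *Assume (A) and (H$_\nu$) for some $\nu>0$, and put*

$$Y_{rn}=\log n\,\Bigl\{\frac{n^{1/3}\|e_{rn}\|_\infty}{b_{rn}\kappa_n}-1\Bigr\}.$$

*Then $P(Y_{1n}\le x)\to\exp(-e^{-x})$ for all $x$. For $r=2,3$,*

$$\sup_x\bigl|P_{M|Z}(Y_{rn}\le x)-\exp(-e^{-x})\bigr|\to0\quad\text{in probability}.$$

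*Moreover, $b_{rn}=\beta_r\ell+O(1)$ for $r=1,2,3$, and*

$$b_{2n}=\ell+\frac{a_1}{\ell}+\frac{\log\{4\ell/\mathrm{Ai}'(a_1)\}+o(1)}{\ell^2}. \tag{3.4}$$

*The same expansion holds for $2^{1/3}b_{1n}$, with $2^{7/3}$ in place of $4$.*

The suprema run over all of $[0,R]$, and nothing is assumed about the set where $\kappa$ is maximal.

## 4. Applications

### 4.1. Confidence bands

Fix $\alpha\in(0,1)$, and let $\hat q_{n,p}$ be the conditional $(1-\alpha)$-quantile of $\|\hat F_n-F_n\|_p$. By (3.2), the band $F_n\pm\hat q_{n,\infty}$ is too wide by the factor $(1+\sqrt2)^{2/3}\approx1.80$, and its coverage tends to one.

Since $\kappa_n$ does not depend on $r$, the band can be corrected without estimating anything. Define

$$\rho_n=\frac{\operatorname{median}\|F_n-F_0\|_\infty}{\operatorname{median}\|\hat F_n-F_n\|_\infty},$$

where both medians are unconditional and are computed with $F_0$ and $G$ uniform on $[0,1]$. This number depends only on $n$ and can be tabulated by simulation.

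**Theorem 4.1.** *We have $\rho_n\to(1+\sqrt2)^{-2/3}$. For every model satisfying (A) and (H$_\nu$) for some $\nu>0$,*

$$\sup_y\bigl|P_{M|Z}(\rho_n\|\hat F_n-F_n\|_\infty\le y)-P(\|F_n-F_0\|_\infty\le y)\bigr|\to0$$

*in probability, and*

$$P\bigl(|F_n(t)-F_0(t)|\le\rho_n\hat q_{n,\infty}\text{ for all }t\in[0,R]\bigr)\to1-\alpha.$$

*Proof.* Apply Theorem 3.3 to the uniform model. The two medians equal $n^{-1/3}b_{rn}\kappa_n\{1-(\log\log2+o(1))/\log n\}$ for $r=1,3$. Hence

$$\rho_n=(b_{1n}/b_{3n})\{1+o(1/\log n)\}.$$

In a general model, substitute $y=n^{-1/3}b_{1n}\kappa_n(1+x/\log n)$. Both distribution functions in the statement then converge uniformly in $x$ to $\exp(-e^{-x})$. This limit is continuous and strictly increasing, so the value of $x$ corresponding to $\rho_n\hat q_{n,\infty}$ converges in probability to its $(1-\alpha)$-quantile. ∎

### 4.2. Confidence balls for finite $p$

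Durot and Reboul [8] argued that the naive bootstrap should fail for their goodness-of-fit test for monotone functions. For the $L_p$-error in the present model we can prove such a failure.

**Corollary 4.2.** *Assume (A). For all $p\in[1,\infty)$ outside a finite set that does not depend on the model, $P(\|F_n-F_0\|_p\le\hat q_{n,p})$ tends to $0$ or to $1$.*

*Proof.* By (3.1) it suffices that $\mu_{3,p}\ne\mu_{1,p}$. The function $p\mapsto\mu_{3,p}^p-\mu_{1,p}^p$ is analytic on $(0,\infty)$. It is positive for all large $p$ by the tail estimates in Lemma 6.5. It therefore has finitely many zeros in $[1,\infty)$. ∎

## 5. Discussion

The contrast between Theorems 3.2 and 3.3 has a simple source. An integral collects contributions from all locations, so two bootstrap replicates share a fixed part of its variance. A maximum is decided by rare events, and two replicates have these at different locations (Lemma 6.8(c)).

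The results are asymptotic, and we have not studied the band in finite samples. The error terms in the proof of Theorem 3.3 decay only logarithmically. We have no expansion like (3.4) for $b_{3n}$, and the proof does not permit replacing $\rho_n$ by its limit. A central limit theorem for $\|\hat F_n-F_n\|_p$ with finite $p$ is not proved here.

## 6. Appendix

The letters $c,C$ denote positive constants, and $n$ is taken large. We write $\varepsilon_n$ for a bound that is $O(n^{-A})$ for every $A$, and we call events of such probability *negligible*. These bounds are uniform in the location, so polynomially many negligible events may be discarded. Put $m=\ell^{5/4}$. Then $\ell\ll m\ll\lambda$ and $e^{-cm^3}\le\varepsilon_n$.

Fix $k$, and let $(\mathbb P_n^j,F_n^j)$, $1\le j\le k$, be conditionally independent bootstrap replicates. Index $j=0$ refers to the original sample. Let $\mathbb G_n^j$ be the first marginal of $\mathbb P_n^j$, and define

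$$D_n^j(I)=\int_{u\in I}\{\delta-F_0(u)\}\,d\mathbb P_n^j,\qquad \sigma^2=F_0(1-F_0)g,\qquad s=\kappa/f_0.$$

Note that $s^{3/2}=2\sigma/(f_0g)$.

### 6.1. Approximation by the limit processes

**Lemma 6.1.** *On a suitable probability space there are independent two-sided Brownian motions $B_0,\dots,B_k$ with the following property. Put $B^0=B_0$ and $B^j=B_0+B_j$ for $j\ge1$. Outside a negligible event, for all $j$ and all intervals $I\subset[0,R]$,*

$$|\mathbb G_n^j(I)-G(I)|\le(\log n)^{C}\,(n^{-1}+n^{-1/2}|I|^{1/2}), \tag{6.1}$$

$$\Bigl|D_n^j(I)-n^{-1/2}\int_I\sigma\,dB^j\Bigr|\le(\log n)^{C+k}\,(n^{-1}+n^{-3/4}|I|^{1/2}). \tag{6.2}$$

*Proof.* Bernstein's inequality on a grid of mesh $1/n$ gives (6.1) for $j=0$, and the same bound for $|D_n^0(I)|$. Intervals pick out $O(n^2)$ subsets of the data, so a conditional application gives (6.1) for $j\ge1$.

Generate replicate $j$ from the first $n$ terms of an infinite sequence of uniform indices. Let $N_i^j$ count index $i$ among the first $n_j$ terms, where the $n_j$ are independent Poisson$(n)$ variables. The $N_i^j$ are i.i.d. Poisson$(1)$ and independent of the data. Outside a negligible event, $|n_j-n|\le\sqrt n\log n$.

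Replacing the multinomial weights by the $N_i^j$ changes $nD_n^j(I)$ by a sum of $|n_j-n|$ bounded terms. Given the data and $n_j$, these terms are independent, with mean $\pm D_n^0(I)$ and variance at most $\mathbb G_n^0(I)$. By Bernstein's inequality, the change in $D_n^j(I)$ is within the bound (6.2).

Put $N_i^0=1$. Enumerate the possible values of $(\Delta_i,N_i^1,\dots,N_i^k)$, and code observation $i$ as $T_i$ plus $R+1$ times the number of its value. The codes are i.i.d. with a continuous law. By [16], their empirical process is uniformly within $n^{-1/2}\log^2n$ of a Brownian bridge, outside a negligible event.

The functions

$$N^j\{\delta-F_0(u)\}1_I(u)\,1\{\max_lN^l\le\log n\}$$

have mean zero and total variation $O(\log^{k+1}n)$ as functions of the code. Integration by parts transfers the approximation to them. The truncation has no effect on the sample outside a negligible event. On the Gaussian side it removes a Gaussian martingale of variance at most $\varepsilon_n$.

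Without truncation, the Gaussian processes indexed by $I=[0,t]$ have independent increments and covariances $E(N^jN^l)\int_0^t\sigma^2$. Since $E(N^jN^l)=1+1\{j=l\ge1\}$, they have the stated form. ∎

**Lemma 6.2.** *Let $\bar\sigma(t)=\max\{\sigma(u):|u-t|\le n^{-1/4}\}$. For $t\in[0,R]$ and $x\ge C$,*

$$P\bigl(n^{1/3}|F_n^j(t)-F_0(t)|>x\bigr)\le C\exp\{-cx^3/\bar\sigma(t)^2\}+\varepsilon_n.$$

*Proof.* Let $t'=F_0^{-1}(F_n^j(t))\in[0,R]$. If $t'>t$, let $I=[t'',t')$, where $t''$ is the last jump of $F_n^j$ in $[0,t]$. If $t'<t$, let $I=[t',t'')$, where $t''$ is the first jump after $t$, or $R$ if there is none. In both cases (2.1) gives

$$|D_n^j(I)|\ge\int_I|F_0(u)-F_0(t')|\,d\mathbb G_n^j(u).$$

On the event in question, the closure of $I$ contains $t$ and $|I|\ge cxn^{-1/3}$. Apply (6.1) to the half of $I$ farther from $t'$, and then (6.2). This gives $|\int_I\sigma\,dB^j|\ge c\sqrt n|I|^2$.

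By the reflection principle, the probability that such an interval exists with $h\le|I|\le2h$ is at most $C\exp\{-cnh^3/\max_{|u-t|\le2h}\sigma(u)^2\}$. Sum over dyadic $h$. The terms with $2h>n^{-1/4}$ contribute $\varepsilon_n$. ∎

Since $|e_{rn}|\le1$, all moments of $n^{1/3}e_{rn}(t)$ are bounded uniformly in $n$ and $t$. By monotonicity and a union bound over a grid of mesh $n^{-1/3}$,

$$\text{all moments of }n^{1/3}\|e_{rn}\|_\infty/\ell\text{ are bounded}. \tag{6.3}$$

Because $\sigma$ and $\kappa$ vanish at $0$ and $R$, the same argument lets us fix $t_*>0$ such that, with probability tending to one,

$$n^{1/3}|e_{rn}|\le\tfrac12\beta_1\|\kappa\|_\infty\ell\quad\text{and}\quad\kappa\le\tfrac12\|\kappa\|_\infty\qquad\text{outside }[2t_*,R-2t_*]. \tag{6.4}$$

We next give a local form of Marshall's lemma. A *point of increase* of a nondecreasing function $S$ is a point of the support of $dS$. Call $S$ an *$\eta$-slope* of a function $X$ on an open interval $J$ if some primitive $\Psi$ of $2S$ satisfies $\Psi\le X+\eta$ on $J$, and $\Psi\ge X-\eta$ at the points of increase in $J$. For example, if $|X'-X|\le\eta$ on $J$, then half the slope of the convex minorant of $X'$ is an $\eta$-slope of $X$.

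**Lemma 6.3.** *Let $S_1,S_2$ be $\eta$-slopes of $X$ on $J$. Suppose each has points of increase in $J$ on both sides of an interval $J'\subset J$. Then $|\int_I(S_1-S_2)|\le2\eta$ for all intervals $I\subset J'$. With $d=\sqrt{2\eta}$,*

$$S_2(v-d)-d\le S_1(v)\le S_2(v+d)+d\qquad\text{if }[v-d,v+d]\subset J'. \tag{6.5}$$

*Proof.* We have $\Psi_1-\Psi_2\le2\eta$ at the points of increase of $S_2$, and $\Psi_1-\Psi_2$ is convex on the gaps between these points. So the inequality holds on $J'$. By symmetry, $|\Psi_1-\Psi_2|\le2\eta$ there. Finally,

$$S_1(v)\le d^{-1}\int_v^{v+d}S_1\le S_2(v+d)+2\eta/d,$$

and the lower bound is analogous. ∎

If $S^j$ is constant on an interval of length $a$, then $\xi^j$ falls by $a$ across it. By (2.2), for each given interval of length $a$,

$$P(S^j\text{ has no point of increase in the interval})\le Ce^{-ca^3}. \tag{6.6}$$

Between two contact points, a convex minorant depends only on the function between them. So, with probability at least $1-Ce^{-ca^3}$, the process $\xi^j$ agrees on an interval $J'$ with its *localized version*, computed from the minorant on the $a$-neighbourhood of $J'$. This version depends only on the Brownian increments in that neighbourhood.

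Let $(A_r,A_r')$ be $(S^0,\mathrm{id})$, $(S^1,\mathrm{id})$, $(S^1,S^0)$, $(S^0,S^0)$ for $r=1,2,3,4$, where the fourth pair is auxiliary. Put

$$\zeta_r(v;d)=A_r(v+d)-A_r'(v-d),\qquad d\in\mathbb R.$$

This is stationary in $v$ and nondecreasing in $d$, and $\zeta_r(v;0)=\zeta_r(v)$ for $r\le3$. Time reversal gives $-\zeta_r(0;-d)\overset d=\zeta_r(0;d)$.

For $t\in(0,R)$ and $s=s(t)$, the limit processes *at $t$* are those built from

$$W_j(v)=n^{1/6}s^{-1/2}\{B_j(t+n^{-1/3}sv)-B_j(t)\}.$$

Their empirical counterparts are

$$S_n^j(v)=\frac{n^{1/3}}{\kappa(t)}\{F_n^j(t+n^{-1/3}sv)-F_0(t)\},\qquad \zeta_{rn}(v)=\frac{n^{1/3}}{\kappa(t)}\,e_{rn}(t+n^{-1/3}sv).$$

**Lemma 6.4.** *Let $1\le w\le\log n$, and suppose $J=[t-3wn^{-1/3},t+3wn^{-1/3}]\subset[0,R]$. Let $\omega\in[n^{-1/5},c]$ bound the oscillations of $f_0$, $g$ and $\sigma$ on $J$. Put $d=C\sqrt\omega\,w/s$. Outside an event of probability $C(k+1)e^{-cw^3}+\varepsilon_n$, the following hold for all $j$:*

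- *$|\int_I(S_n^j-S^j)|\le d^2$ for all intervals $I\subset[-2w/s,2w/s]$;*
- *for $|v|\le w/s$, (6.5) holds for $S_n^j$ and $S^j$ in either order, and*

$$\zeta_r(v;-d)-2d\le\zeta_{rn}(v)\le\zeta_r(v;d)+2d. \tag{6.7}$$

*The constants do not depend on $t$ or $k$.*

*Proof.* We may assume that $w$ is large. Outside an event of the stated probability, three facts hold.

First, Lemma 6.2 on a grid gives $|S_n^j(v)-v|\le w/(4s)$ for $|v|\le3w/s$. Hence $S_n^j$ has points of increase in both intervals $\pm(2w/s,3w/s)$. Second, $S^j$ has such points by (6.6), since $s$ is bounded. Third, by the reflection principle,

$$n^{1/6}\Bigl|\int_I\{\sigma-\sigma(t)\}\,dB^j\Bigr|\le\omega w^2\qquad\text{for all intervals }I\subset J.$$

The increment of the function $\Gamma_n^j$ in (2.1) over $I\subset J$ is $D_n^j(I)-\int_I(F_n^j-F_0)\,d\mathbb G_n^j$. The integrand has supremum and total variation $O(wn^{-1/3})$ on $J$. By (6.1) and integration by parts, replacing $\mathbb G_n^j$ by $G$ costs $(\log n)^C/n$. Replacing $g$ by $g(t)$, and $F_0$ by its tangent at $t$, costs $O(\omega w^2n^{-2/3})$. With (6.2) we obtain

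$$\frac{2n^{2/3}}{f_0(t)g(t)s^2}\{\Gamma_n^j(t+n^{-1/3}sv)-\Gamma_n^j(t)\}=W^j(v)+v^2-2\int_0^vS_n^j+O(\omega w^2/s^2).$$

By (2.1), $S_n^j$ is therefore a $(d^2/2)$-slope of $W^j(v)+v^2$, and Lemma 6.3 applies. The rescaled $F_0$ is within $C\omega w/s\le d$ of the identity, so (6.7) follows. ∎

### 6.2. Proof of Theorem 3.1

By the max–min formula, each $S^j(v)$ is a nondecreasing function of the increments of $W_0,W_1,\dots$. Independent variables are associated, and association is preserved under increasing maps and weak limits [9]. Polygonal approximation thus shows that the values of the $S^j$ are associated, also conditionally on $W_0$. In particular, an increasing event and a decreasing event are negatively correlated.

Put $\theta_r=1/(3\beta_r^3)$ for $r\le3$, and add a fourth constant:

$$\theta_1=\tfrac23,\qquad\theta_2=\tfrac13,\qquad\theta_3=\tfrac23(1+\sqrt2)^{-2},\qquad\theta_4=\tfrac16.$$

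**Lemma 6.5.** *For $u\ge C(1+|d|)$ and $r=1,2,3$,*

$$\log P(\zeta_r(0;d)>u)=-\theta_ru^3+O\bigl((1+|d|)u^2\bigr).$$

*The upper bound also holds for $r=4$.*

*Proof.* For $r=1,2$ this follows from (2.2).

For $r=3$, the event implies $\xi^1(d)-\xi^0(-d)>u':=u-2|d|$. The cases $\xi^1(d)\ge u'$ and $-\xi^0(-d)\ge u'$ are covered by (2.2). Otherwise there are integers $x,y\in[0,u']$ with $x+y\ge u'-2$, $\xi^0(-d)\le-x$ and $\xi^1(d)\ge y$. By association, this has probability at most $\exp\{-\frac23x^3-\frac13y^3+O(u)\}$. Now

$$\tfrac23x^3+\tfrac13y^3\ge\theta_3(x+y)^3,\qquad\text{with equality if }y=\sqrt2\,x.$$

Summing over $x$ and $y$ gives the upper bound. For $r=4$, use $\frac23(x^3+y^3)\ge\frac16(x+y)^3$ instead.

For the lower bound with $r=3$, put

$$a=|d|+3,\qquad x=\frac u{1+\sqrt2}+3,\qquad y=\frac{\sqrt2\,u}{1+\sqrt2}+3.$$

Define nondecreasing functions $h^0,h^1$, equal to the identity outside $[-x,y]$, by

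$$(h^0(v),h^1(v))=\begin{cases}(-x,-x),&-x\le v<-a,\\(-x,y),&-a\le v<a,\\((v+y)/2,\;y),&a\le v\le y.\end{cases}$$

Let $z_0,z_1$ vanish at $0$ and satisfy $z_0'=2(h^0-\mathrm{id})$ and $z_1'=2(h^1-h^0)$. Then

$$\tfrac12\int(z_0'^2+z_1'^2)\le\tfrac23x^3+\tfrac13y^3+Cau^2\le\theta_3u^3+C'au^2.$$

Consider the event that $|W_i-z_i|\le1$ on $[-Ku,Ku]$ for $i=0,1$. By the Cameron–Martin formula, Jensen's inequality and the Brownian small ball estimate, it has probability at least $\exp(-\theta_3u^3-C'au^2-CKu)$.

For a large fixed $K$, (6.6) shows that at least half of this probability remains when we require $S^0$ and $S^1$ to have points of increase in both intervals $\pm(u,Ku)$. Lemma 6.3 with $\eta=2$ then compares $S^j$ with $h^j$. It gives $S^1(d)\ge y-2$ and $S^0(-d)\le-x+2$, so $\zeta_3(0;d)>u$. ∎

*Proof of (3.1).* Under (A) we can take $\omega\to0$ in Lemma 6.4. Let $w\to\infty$ so slowly that $\sqrt\omega\,w\to0$. Since $E\{\zeta_r(0;d)-\zeta_r(0;-d)\}=4d$, (6.7) gives $\zeta_{rn}(0)-\zeta_r(0)\to0$ in probability at each fixed $t\in(0,R)$.

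By localization, these variables are asymptotically independent at distinct points. The moment bounds after Lemma 6.2 and dominated convergence show that the mean of $n^{p/3}\|e_{rn}\|_p^p$ tends to $\mu_{r,p}^p\|\kappa\|_p^p$ and that its variance tends to zero. Hence the left side of (3.1) has expectation tending to zero. ∎

*Proof of (3.2).* By (6.3), it suffices to prove convergence in probability. By (6.4), we may restrict attention to $[t_*,R-t_*]$. Use Lemma 6.4 with $w=K\ell$, where $K$ makes the exceptional probability $O(1/n)$. Then $d=o(\ell)$ uniformly.

Cover $[t_*,R-t_*]$ by $O(n^{1/3})$ intervals corresponding to $|v|\le1$. On each of them,

$$\zeta_r(0;-d-1)-2d\le\zeta_{rn}\le\zeta_r(0;d+1)+2d.$$

By Lemma 6.5, $|\zeta_{rn}|$ exceeds $(1+\epsilon)\beta_r\ell$ there with probability at most $n^{-(1+\epsilon)^3/3+o(1)}+O(1/n)$. A union bound gives the upper bound.

For the lower bound, take points spaced $n^{-1/3}\log n$ apart in a fixed interval on which $\kappa\ge(1-\epsilon)\|\kappa\|_\infty$. At these points, the events $\{\zeta_r(0;-d)>(1-\epsilon)\beta_r\ell\}$ have probability $n^{-(1-\epsilon)^3/3+o(1)}$. After localization with $a=m$ they are independent. So one of them occurs with probability tending to one, and (6.7) applies. ∎

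*Proof of (3.3).* Put $h=\ell n^{-1/3}$ and fix a small $\epsilon>0$. For $t$ in a grid of mesh $n^{-1/3}$ in $[t_*,R-t_*]$, let $\mathcal A_t^j$ be the event that

$$F_n(t-\epsilon h)-\epsilon h\le F_n^j(t)\le F_n(t+\epsilon h)+\epsilon h \tag{6.8}$$

fails. Compare $S_n^j$ with $S^j$, and $S_n^0$ with $S^0$, by Lemma 6.4. Compare $S^j$ with $S^0$ by Lemma 6.3 and (6.6). For large $K$, outside an event of probability $O(1/n)$, the event $\mathcal A_t^j$ implies

$$\sup_{|v|\le K\ell}|W_j(v)|>c\epsilon^2\ell^2.$$

These last events are independent for $j=1,\dots,k$. Each has probability $O(n^{-a})$, with $a>0$ not depending on $k$. Take $k\ge1/a$. Then

$$E\bigl[P_{M|Z}(\mathcal A_t^1)^k\bigr]=P\Bigl(\bigcap_{j=1}^k\mathcal A_t^j\Bigr)=O(1/n).$$

Summing over the grid gives $\max_tP_{M|Z}(\mathcal A_t^1)\to0$ in probability.

Now use (6.8), monotonicity between grid points, and (6.4). On the exceptional events use (6.3) and the Cauchy–Schwarz inequality. This yields

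$$\sup_tE_{M|Z}|e_{2n}(t)|\le\|e_{1n}\|_\infty+C\epsilon h+o_p(h).$$

Conversely, use the data to choose $t'$ with $|e_{1n}(t')|\ge\|e_{1n}\|_\infty-\epsilon h$. With probability tending to one, $t'\in[2t_*,R-2t_*]$. If $e_{1n}(t')>0$, take a grid point $t\in[t'+\epsilon h,t'+2\epsilon h]$; otherwise take one in the mirror interval. Then (6.8) implies $|e_{2n}(t)|\ge\|e_{1n}\|_\infty-C\epsilon h$. Since $\epsilon$ is arbitrary, (3.3) follows from (3.2) with $r=1$. ∎

### 6.3. Proof of Theorem 3.2

The pointwise bound (6.7) has error $d$, which is too large here. The next lemma improves it to nearly $d^2$ for integrals.

**Lemma 6.6.** *Let $\xi,\xi'$ be functions on $[0,L]$, bounded in absolute value by $M\ge1$, with $\xi+\mathrm{id}$ and $\xi'+\mathrm{id}$ nondecreasing. Suppose $|\int_I(\xi-\xi')|\le d^2\le1$ for all intervals $I$. Then*

$$\Bigl|\int_0^L(|\xi|^p-|\xi'|^p)\Bigr|\le C_pM^pd^2\Bigl\{1+\int_0^L\Bigl(\frac1{|\xi|+d}+\frac1{|\xi'|+d}\Bigr)\Bigr\}.$$

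*Proof.* Let $\phi(x)=(x^2+d^2)^{p/2}$. For $|x|\le M$, both $\phi''(x)$ and $\{\phi(x)-|x|^p\}/d^2$ lie between $0$ and $C_pM^p/(|x|+d)$. Convexity and integration by parts give

$$\int\{\phi(\xi)-\phi(\xi')\}\le\int\phi'(\xi)(\xi-\xi')\le d^2\{\sup|\phi'(\xi)|+\mathrm{TV}(\phi'(\xi))\},$$

where TV denotes total variation. The function $v\mapsto\phi'(\xi(v))+\int_0^v\phi''(\xi)$ is nondecreasing. Therefore $\mathrm{TV}(\phi'(\xi))\le2\sup|\phi'(\xi)|+2\int\phi''(\xi)$. Interchanging $\xi$ and $\xi'$ completes the proof. ∎

Put $\psi^j(v)=|\xi^j(v)|^p$. Let $\psi_a^j(v)$ be its version localized to $[v-a,v+a]$ and truncated at $a^p$. By (2.2) and (6.6),

$$E|\psi^j(v)-\psi_a^j(v)|^2\le Ce^{-ca^3}. \tag{6.9}$$

The covariances defining $\gamma_0$ and $\gamma_1$ are therefore $O(e^{-c|v|^3})$.

**Lemma 6.7.** *We have $0<\gamma_0\le\gamma_1$.*

*Proof.* Let $U_L=\int_0^L\psi^1$. As $L\to\infty$,

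$$L^{-1}\operatorname{Var}E(U_L|W_0)\to\gamma_0,\qquad L^{-1}\operatorname{Var}U_L\to\gamma_0+\gamma_1.$$

The centred projections of $U_L$ on $W_0$ and on $W_1$ are orthogonal and have the same law. Hence $\gamma_1\ge\gamma_0$.

Let $\chi_i=1\{W_0(i+1)-W_0(i)>A\}$. Apply the Cauchy–Schwarz inequality to $E(U_L|W_0)$ and $\sum_{0\le i<L}\chi_i$. This shows that $\gamma_0>0$ provided that, for some $A$,

$$\int_{\mathbb R}\{E(\psi^1(v)\mid\chi_0=1)-E\psi^1(0)\}\,dv\ne0. \tag{6.10}$$

Let $A\to\infty$ and put $b=A^{3/4}$, so that $e^{-cb^3}=o(P(\chi_0=1))$. By (6.9), the range $|v|>b$ contributes $o(1)$ to (6.10).

Given $\chi_0=1$, with probability tending to one, $S^1$ has points of increase $v_\pm\in\pm(b/2,b)$, by (6.6). The minorant touches the path at these points, so

$$2\int_{v_-}^{v_+}\xi^1=W^1(v_+)-W^1(v_-)\ge A-O_p(\sqrt b).$$

Since $|x|^p\ge x-1$, the integral in (6.10) is at least $A/5-Cb$. This is positive for large $A$. ∎

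*Proof of Theorem 3.2.* Let $w=\log n$ and $h=wn^{-1/3}$. Fill $[n^{-1/5},R-n^{-1/5}]$ with consecutive blocks $[t_i,t_i+h]$, leaving a remainder shorter than $h$. By (6.3), the uncovered part of $[0,R]$ contributes $o_p(n^{-1/6})$ to $n^{p/3}\|F_n^j-F_0\|_p^p$.

Write $s_i=s(t_i)$ and $L_i=w/s_i$. On the window around $t_i$, the oscillations of $f_0$, $g$ and $\sigma$ are $O(h^\nu+hn^{1/10})$. Since $\nu>1/2$, Lemma 6.4 applies with $\omega\le n^{-1/6-2\epsilon}$ for some $\epsilon>0$. As $s_i^{-2}\le Cn^{2/15}$, its error $d_i$ satisfies

$$d_i^2\le n^{-1/6-\epsilon}s_i^{-2}\le1.$$

Let $\xi_n^j=S_n^j-\mathrm{id}$ at $t_i$. Outside a negligible event, $|\xi^j|$ and $|\xi_n^j|$ are at most $\log n$ on $[0,L_i]$, and

$$\xi^j(v-d_i)-2d_i\le\xi_n^j(v)\le\xi^j(v+d_i)+2d_i.$$

Since $\xi^j$ is stationary with a bounded marginal density, it follows that

$$P(|\xi_n^j(v)|\le x)\le P(\xi^j(0)\le x+2d_i)-P(\xi^j(0)<-x-2d_i)+\varepsilon_n\le C(x+d_i).$$

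Thus $E(|\xi_n^j(v)|+d_i)^{-1}\le C\log n$, and the same bound holds for $\xi^j$.

Replacing $F_0$ by its tangent on each block changes $n^{p/3}\|F_n^j-F_0\|_p^p$ by $O_p(\omega\log^Cn)$. After this replacement, block $i$ contributes $n^{-1/3}s_i\kappa(t_i)^p\int_0^{L_i}|\xi_n^j|^p$. Now replace $\xi_n^j$ by $\xi^j$. By Lemma 6.6, the expected total error, off a negligible event, is at most

$$(\log n)^C\sum_ihd_i^2\le(\log n)^Cn^{-1/6-\epsilon}\sum_ihs_i^{-2}=o(n^{-1/6}).$$

The last step holds because $s(t)^{-2}\asymp\{t(R-t)\}^{-2/3}$ is integrable.

Next, $\kappa^p$ is the product of a function of bounded variation and a $\nu$-Hölder function. So $\sum_ih\kappa(t_i)^p=\|\kappa\|_p^p+o(n^{-1/6})$. The version $Q_n^j$ of $Q_n$ for replicate $j$ therefore satisfies

$$Q_n^j=n^{-1/6}\sum_is_i\kappa(t_i)^p\int_0^{L_i}\{\psi^j(v)-E\psi^j(0)\}\,dv+o_p(1),$$

where the $i$th term uses the limit process at $t_i$.

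By (6.9), we may replace $\psi^j$ by $\psi_m^j$. Delete the ranges $[0,m]$ and $[L_i-m,L_i]$ from each integral. Deleted parts of nonadjacent blocks are independent, so their total variance is $O(m/w)\to0$.

The remaining terms are independent over $i$ and bounded by $n^{-1/6}\log^Cn$. The sum of their covariances for replicates $j$ and $l$ is

$$\{\gamma_0+\gamma_11_{\{j=l\}}+o(1)\}\sum_ihs_i\kappa(t_i)^{2p}\to\tau_0^2+\tau_1^21_{\{j=l\}}.$$

Lindeberg's theorem gives $(Q_n^j)_{j\le k}\to(\tau_0N_0+\tau_1N_j)_{j\le k}$ in law, with independent standard normal $N_j$.

This holds for every $k$, and

$$E\prod_{j\le k}P_{M|Z}(Q_n\le x_j)=P(Q_n^j\le x_j\text{ for all }j\le k).$$

By the method of moments, the bounded family $\{P_{M|Z}(Q_n\le x)\}_{x\in\mathbb Q}$ converges in law to $\{\Phi((x-\tau_0N_0)/\tau_1)\}_{x\in\mathbb Q}$. In a Skorohod representation, the distribution functions converge uniformly and their medians converge to $\tau_0N_0$. Both assertions follow. ∎

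### 6.4. Proof of Theorem 3.3

We need two more lemmas. Both hold uniformly for $u\in[c\ell,C\ell]$, for any fixed $c$ and $C$. Let $\mathcal E=\{\sup_{[0,\lambda]}|\zeta_r|>u\}$. For $r=2,3$, let $\mathcal E'$ be the same event with $W_2$ in place of $W_1$.

**Lemma 6.8.** *For $r=1,2,3$:*

*(a) $\log\pi_r(u)=-\theta_ru^3+O(\ell^2)$, and $b_{rn}=\beta_r\ell+O(1)$.*

*(b) $2\pi_r(b_{rn}e^{z/\log n})\sim\lambda n^{-1/3}e^{-z}$, uniformly for $|z|\le C\log\log n$.*

*(c) If $r\ge2$, then $P(\mathcal E\cap\mathcal E')=o(\pi_r(u))$.*

*(d) If $\lambda'\sim\lambda$, then $P(\sup_{[0,\lambda']}|\zeta_r|>u)\sim2\pi_r(u)$.*

*Proof.* (a) Use Lemma 6.5 with $d=0$ for the lower bound. For the upper bound, use it with $d=1$ at the integers in $[0,\lambda]$. The estimate of $b_{rn}$ then follows from its definition.

(b) Let $J=[-m,\lambda+m]$, and let $\tilde\pi$ be the version of $\pi_r$ localized to $J$. Then $|\tilde\pi-\pi_r|\le\varepsilon_n$. Add $2av$ to $W_0$ if $r=1$, and to $W_1$ otherwise. This adds $a$ to the localized $\zeta_r$. By the Cameron–Martin formula,

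$$\tilde\pi(u-a)=E\bigl[1_{\mathcal D}\exp(2aN-2a^2|J|)\bigr],$$

where $\mathcal D$ is the event defining $\tilde\pi(u)$ and $N$ is the increment of that Brownian motion over $J$. By Hölder's inequality, $\log\tilde\pi(u)+2|J|u^2$ is convex in $u$.

By (a), this convex function is within $O(\ell^2)$ of $-\theta_ru^3+2|J|u^2$, whose second derivative is $O(\lambda)$. Bound its one-sided derivatives by difference quotients with step $\ell^{1/4}$. This gives

$$(\log\tilde\pi)'(u)=-3\theta_ru^2+O(\ell^{7/4}).$$

For $u=b_{rn}+O(1)$ it follows that $u(\log\tilde\pi)'(u)=-\{1+O(\ell^{-1/4})\}\log n$. Continuity of $\tilde\pi$ gives $2\tilde\pi(b_{rn})\sim\lambda n^{-1/3}$. Integrating proves (b), since $\ell^{-1/4}\log\log n\to0$.

(c) The event $\mathcal O=\{\sup_J|W_1|>\ell\}$ has probability $o(1)$ and is independent of $\mathcal E'$. Hence $P(\mathcal O\cap\mathcal E')=o(\pi_r(u))$.

Outside $\mathcal O$ and a negligible event, (6.5) compares $S^1$ with $S^0$ on $[0,\lambda]$, with $d=\sqrt{2\ell}$. If $r=3$, then $\mathcal E$ forces $\zeta_4(i;d+1)>u-d$ for some integer $i\in[0,\lambda]$. If $r=2$, it forces $\zeta_1(i;d+1)>u-d$ or $-\zeta_1(i;-d-1)>u-d$ for some such $i$. Since $\theta_4>\theta_3$ and $\theta_1>\theta_2$, Lemma 6.5 gives $P(\mathcal E\setminus\mathcal O)=o(\pi_r(u))$.

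(d) Let $\mathcal E_\pm=\{\sup_{[0,\lambda]}\pm\zeta_r>u\}$. Each of these events has probability $\pi_r(u)$. For $r=1$, association gives $P(\mathcal E_+\cap\mathcal E_-)\le\pi_1(u)^2$. For $r=2,3$, conditional association gives

$$P(\mathcal E_+\cap\mathcal E_-)\le E\{P(\mathcal E_+|W_0)P(\mathcal E_-|W_0)\}\le P(\mathcal E\cap\mathcal E').$$

Thus $P(\mathcal E)\sim2\pi_r(u)$.

Finally, let $\Pi(a)=P(\sup_{[0,a]}|\zeta_r|>u)$. By stationarity, $\Pi(a+h)-\Pi(a)$ is the probability of an exceedance in $[-h,0)$ and none in $[0,a]$. This is nonincreasing in $a$. So $\Pi$ is nonnegative, nondecreasing and concave, and $\Pi(\lambda')/\Pi(\lambda)$ lies between $1$ and $\lambda'/\lambda$. ∎

For $r=3$, the two sides of (6.7) can be far apart where $S^0$ and $S^1$ jump almost together. We show that this is rare even among exceedances.

**Lemma 6.9.** *Let $d=n^{-\epsilon}$ with $\epsilon>0$ fixed. Let $\mathcal B(u)$ be the event that, for some $v\in[0,\lambda]$, the interval $[v-2d,v+2d]$ contains a point of increase of $S^0$, a point of increase of $S^1$, and points $v',v''$ with $|S^1(v')-S^0(v'')|>u-1$. Then $P(\mathcal B(u))=o(\pi_3(u))$.*

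*Proof.* By stationarity, $P(\mathcal B(u))\le C(\lambda/d)P(\mathcal B_0)$, where $\mathcal B_0$ is the corresponding event for the fixed interval $[-3d,3d]$. Put $a=(\log n)^{-2}$. Outside a negligible event, $|S^j|\le\log n$ and $|W^j|\le\sqrt d\log n$ on $[-3d,3d]$.

At a point of increase, the path $W^j(v)+v^2$ touches a supporting line. So, up to a negligible event, $\mathcal B_0$ is contained in

$$\mathcal C=\{W^j(v)\ge-C(\sqrt d+|v|)\log n\ \text{ for }|v|\le a,\ j=0,1\}.$$

Remove the term $C|v|\log n$ by a Cameron–Martin shift of $W_0$. The shift has bounded energy, so by Hölder's inequality it costs only a constant factor and an exponent arbitrarily close to one.

After the shift, two independent planar Brownian motions, one for each side of the origin, must stay in the wedge $\{x\ge0,\ x+y\ge0\}$ until time $a$. Both start at $(C\sqrt d\log n,0)$. By Spitzer's theorem [20], the exit time from a wedge of angle $\vartheta$ has finite moments of all orders below $\pi/(2\vartheta)$. Here $\vartheta=3\pi/4$, so the critical order is $2/3$. Scaling and Markov's inequality give $P(\mathcal C)\le C_q(d\log^4n)^q$ for every $q<4/3$. Hence $P(\mathcal C)\le d^{5/4}$.

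Now resample the increments of $W_0$ and $W_1$ on $[-a,a]$, and mark the resulting processes with a tilde. They have the original law and are independent of $\mathcal C$. Outside a negligible event, $\sup|\tilde W^j-W^j|\le2$. By Lemma 6.3, $\mathcal B_0$ then implies $\tilde\zeta_3(0;3)>u-5$ or $-\tilde\zeta_3(0;-3)>u-5$. Lemmas 6.5 and 6.8(a) give

$$P(\mathcal B(u))\le C\lambda d^{1/4}e^{C\ell^2}\pi_3(u)+\varepsilon_n=o(\pi_3(u)).\qquad∎$$

*Proof of Theorem 3.3.* Hölder continuity of $\kappa$ near a maximum point gives

$$(\log n)^{-C_0}\le(\kappa_n/\|\kappa\|_\infty)^{\log n}\le C \tag{6.11}$$

for some $C_0$. Fix $x$ and put $q=b_{rn}\kappa_n(1+x/\log n)$. By (6.4), we need only consider $[t_*,R-t_*]$. Cover it by blocks $[t_i,t_{i+1}]$ with

$$t_0=t_*,\qquad t_{i+1}=t_i+\lambda n^{-1/3}s(t_i).$$

Let $u_i=q/\kappa(t_i)$. An exceedance in block $i$ is the event $\mathcal E_i=\{\sup_{[0,\lambda]}|\zeta_{rn}|>u_i\}$, with the processes taken at $t_i$. By Lemma 6.4 with $w=\log n$, (6.7) holds in all blocks with $d=n^{-\epsilon}$ for some $\epsilon>0$, outside a negligible event.

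*Step 1: comparison.* Define

$$\mathcal E_i^{\rm in}=\Bigl\{\sup_{[m,\lambda-m]}|\zeta_r|>u_i+4d\Bigr\},\qquad\mathcal E_i^{\rm out}=\Bigl\{\sup_{[-1,\lambda+1]}|\zeta_r|>u_i-4d\Bigr\}.$$

We claim that $\mathcal E_i^{\rm in}\subset\mathcal E_i\subset\mathcal E_i^{\rm out}$ when (6.7) holds, except on $\mathcal B(u_i)$ if $r=3$. Indeed, at an exceedance point $v$, either $A_r'$ is the identity, or one of $A_r,A_r'$ is constant on $[v-2d,v+2d]$.

If $\zeta_{rn}(v)>u_i$, then $A_r(v+d)-A_r'(v-d)>u_i-2d$, so one of $\zeta_r(v\pm d)$ exceeds $u_i-4d$. If $\zeta_r(v)>u_i+4d$, then one of the lower bounds

$$\zeta_{rn}(v+d)\ge A_r(v)-A_r'(v+2d)-2d,\qquad\zeta_{rn}(v-d)\ge A_r(v-2d)-A_r'(v)-2d$$

exceeds $u_i$. Negative exceedances are symmetric.

*Step 2: the mean number of exceedances.* Consider first the blocks with $\{\kappa(t_i)/\kappa_n\}^{\log n}\ge1/\log n$. By (6.11), Lemma 6.8(b) applies to them and gives, uniformly,

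$$2\pi_r(u_i\pm4d)\sim e^{-x}(t_{i+1}-t_i)\frac{f_0(t_i)}{\kappa(t_i)}\Bigl\{\frac{\kappa(t_i)}{\kappa_n}\Bigr\}^{\log n}.$$

By monotonicity of $\pi_r$, the other blocks contribute $O(1/\log n)$ to the sum of either side. The function $f_0\kappa^{\log n-1}$ varies by a factor $1+o(1)$ within a block. By (6.4) and (6.11), the boundary zones carry a vanishing share of its integral.

The definition of $\kappa_n$ and Lemma 6.8(d) therefore give

$$\sum_iP(\mathcal E_i^{\rm in})\to e^{-x},\qquad\sum_iP(\mathcal E_i^{\rm out})\to e^{-x}.$$

For $r=3$, Lemma 6.9 also gives $\sum_iP(\mathcal B(u_i))\to0$. So, up to probability $o(1)$, the event $\{Y_{rn}\le x\}$ is the event that no $\mathcal E_i^{\rm in}$ occurs.

*Step 3: the limit.* After localization with $a=m$, the event $\mathcal E_i^{\rm in}$ depends only on the increments of the $B_j$ in block $i$. These events are independent, and their probabilities tend to zero uniformly. Hence $P(Y_{rn}\le x)\to\exp(-e^{-x})$.

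For $r=2,3$, apply the same argument to two replicates. By Lemma 6.8(c), the union of their two events in block $i$ has probability $\{2+o(1)\}P(\mathcal E_i^{\rm in})$. Therefore

$$E\bigl[P_{M|Z}(Y_{rn}\le x)^2\bigr]\to\exp(-2e^{-x}).$$

So the conditional probability converges in mean square to $\exp(-e^{-x})$. Monotonicity makes the convergence uniform in $x$.

*Step 4: the expansion.* Let $V(a)=\arg\min_v\{W_0(v)+(v-a)^2\}$, the generalized inverse of $S^0$. Display (30) of [7], a variant of the theorem of [15], states that

$$P\Bigl(\sup_{0\le a\le L}|V(a)-a|>u\Bigr)\sim2Lf_{\mathbb C}(u)$$

whenever $u\to\infty$, $u/L\to0$, $Lf_{\mathbb C}(u)\to0$ and $L^{-3}\log\{Lf_{\mathbb C}(u)\}\to0$. These conditions hold for $L\asymp\lambda$ and $u\asymp\ell$.

Outside a negligible event, $\sup_{[0,L]}|\xi^0|$ lies between the suprema of $|V(a)-a|$ over $[m,L-m]$ and over $[-m,L+m]$. Lemma 6.8(d) and scaling now give

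$$\pi_1(u)\sim\lambda f_{\mathbb C}(u),\qquad\pi_2(u)\sim2^{-1/3}\lambda f_{\mathbb C}(2^{-1/3}u).$$

Combining this with (2.2) and Lemma 6.8(b), we get

$$\frac{4b_{2n}}{\mathrm{Ai}'(a_1)}\exp\{-b_{2n}^3/3+a_1b_{2n}\}\sim n^{-1/3}.$$

The same relation holds for $2^{1/3}b_{1n}$ with $2^{7/3}$ in place of $4$. Taking logarithms and solving gives (3.4). ∎

## References

[1] Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73**, 1175–1204.

[2] Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* **32**, 1145–1165.

[3] Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2023). Bootstrap-assisted inference for generalized Grenander-type estimators. arXiv:2303.13598.

[4] Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49**, 1011–1028.

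[5] Dimitriadis, T., Dümbgen, L., Henzi, A., Puke, M. and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. *Biometrika* **110**, 663–680.

[6] Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35**, 1080–1104.

[7] Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40**, 1578–1608.

[8] Durot, C. and Reboul, L. (2010). Goodness-of-fit test for monotone functions. *Scand. J. Stat.* **37**, 422–441.

[9] Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38**, 1466–1474.

[10] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81**, 79–109.

[11] Groeneboom, P. and Hendrickx, K. (2017). The nonparametric bootstrap for the current status model. *Electron. J. Stat.* **11**, 3446–3484. arXiv:1701.07359.

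[12] Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27**, 1316–1347.

[13] Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.

[14] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

[15] Hooghiemstra, G. and Lopuhaä, H. P. (1998). An extremal limit theorem for the argmax process of Brownian motion minus a parabolic drift. *Extremes* **1**, 215–240.

[16] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

[17] Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. *IMS Collections* **1**, 282–292.

[18] Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* **38**, 1953–1977.

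[19] Sen, B. and Xu, G. (2015). Model based bootstrap methods for interval censored data. *Comput. Statist. Data Anal.* **81**, 121–129.

[20] Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* **87**, 187–197.
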